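# A short proof of superlinear convergence for an SQP algorithm for minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the global and superlinear convergence of the SQP algorithm of Zhu, Cai and Jian for finite minimax problems. One limit of the normalized error and step yields the acceptance of the unit step, the convergence of the whole sequence and its rate. As in the original theorem, the rate requires twice continuously differentiable functions, an accumulation point satisfying linear independence, strict complementarity and second-order sufficiency, and bounded, uniformly positive definite matrices satisfying a projected Dennis–Moré condition. The underdetermined correction equation must be solved with a small null-space component, for example in least norm. This requirement is tacit in the original proof, and an example shows that it cannot be omitted.

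*Keywords:* Minimax problem; SQP algorithm; Maratos effect; Global convergence; Superlinear convergence

## 1. Introduction

This note concerns the problem

$$\min_{x\in R^n}\ f(x)=\max_{j\in I}f_j(x),\qquad I=\{1,\dots,m\},\tag{1.1}$$

with smooth functions $f_j$. Write $I(x)=\{j\in I\mid f_j(x)=f(x)\}$. A point $x$ is a K–T point of (1.1), with multiplier $\lambda$, if

$$\sum_{j\in I}\lambda_j\nabla f_j(x)=0,\qquad \sum_{j\in I}\lambda_j=1,\qquad \lambda\ge0,\qquad \lambda_j=0\ \ (j\notin I(x)).\tag{1.2}$$

A line search on $f$ can reject the full SQP step arbitrarily close to a solution. This is the Maratos effect. Zhou and Tits [2] and Hu and Hu [3] avoid it by combining a correction direction with a nonmonotone search. Zhu and Zhang [4] use a monotone search and solve two QP subproblems. Zhu, Cai and Jian [1] replace the second subproblem by a linear system, and search along an arc of the kind introduced by Mayne and Polak [5].

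The main result of [1], Theorem 4.6, is the superlinear convergence of this last algorithm. After global convergence, its proof has three stages. First, the isolation of the K–T point $x^*$ and the convergence of the whole sequence are taken from [4]. Next, the unit step is shown to be accepted. This uses an expansion about the current iterate, a splitting of the direction into tangential and normal parts, and a multiplier estimate that absorbs the normal part. Finally, the rate is obtained by appeal to the method of [6]. The same order of argument appears in recent work on related methods, such as [7].

In this note the three stages are replaced by one argument. We take a subsequence tending to $x^*$ and divide the error and the step by the sum of their lengths. The limits satisfy three linear equations, which force the step to cancel the error. The corrected trial point then has the value $f(x^*)$ to second order, and its rejection would force the line search parameter to be at least $\frac12$. Thus the iteration contracts near $x^*$, which gives convergence and the rate together. No isolation theorem, separate convergence proof, absorption estimate or external rate theorem is needed. We use only Taylor's formula, compactness and the optimality conditions of a convex QP. Two hypotheses of [1] also drop out: the convergence of the matrices $H_k$, and the nonsingularity of the Hessian of the Lagrangian.

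Several ingredients are known.

- Lemma 4.2 is a limit form of the sufficiency part of the Dennis–Moré and Boggs–Tolle–Wang criteria [8,9]. Stoer and Tapia [10] gave a short proof of the latter, and composite versions are in [11,12]. These results concern full steps, without a line search.
- Proving first that a direction is superlinear, and only then that it is accepted, is an idea used by Facchinei [13]. See also [14], and [15] for corrected SQP steps in a local method for composite functions.
- The lower bound in Lemma 4.4 adapts the classical proof of second-order sufficiency [16].
- Passing from a local contraction to convergence is standard for Newton methods [17].

The contribution here is to combine these ideas into a short and complete proof of the theorem of [1].

## 2. Description of the algorithm

The following assumption is in force throughout.

**H 2.1.** Each $f_j$ is continuously differentiable.

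We recall the method of [1], in slightly shorter notation. Norms are Euclidean, and $e=(1,\dots,1)^T$.

**Algorithm A.**

*Step 0. Initialization.* Choose $x^0\in R^n$, a symmetric positive definite $H_0$, $\alpha\in(0,\frac12)$ and $\tau\in(2,3)$. Put $k=0$.

*Step 1. Search directions.*

1.1. Let $(z_k,d^k)$ be the solution, and $\lambda^k$ a multiplier vector, of

$$\min\ z+\tfrac12d^TH_kd\quad\text{s.t.}\quad f_j(x^k)+\nabla f_j(x^k)^Td\le f(x^k)+z,\quad j\in I.\tag{2.1}$$

Stop if $(z_k,d^k)=(0,0)$.

1.2. Let $J_k$ be the set of constraints active at $(z_k,d^k)$, and let $j_k=\min I(x^k)$. Put

$$c_k(x)=\big(f_j(x)-f_{j_k}(x),\ j\in J_k\setminus\{j_k\}\big),\qquad A_k=\nabla c_k(x^k),$$

so that $A_k$ has the columns $\nabla f_j(x^k)-\nabla f_{j_k}(x^k)$.

1.3. If $A_k$ has full column rank, take a solution $\tilde s^k$ of

$$A_k^Ts=-\|d^k\|^\tau e-c_k(x^k+d^k).\tag{2.2}$$

1.4. Put $\tilde d^k=\tilde s^k$ if $\tilde s^k$ was computed and $\|\tilde s^k\|\le\|d^k\|$. Otherwise put $\tilde d^k=0$.

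*Step 2. Line search.* With $\delta_k=(d^k)^TH_kd^k$, let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that

$$f(x^k+td^k+t^2\tilde d^k)\le f(x^k)-\alpha t\delta_k.\tag{2.3}$$

*Step 3. Update.* Put $x^{k+1}=x^k+t_kd^k+t_k^2\tilde d^k$, choose a symmetric positive definite $H_{k+1}$, increase $k$ by one and return to Step 1.

When $A_k$ has full column rank,

$$P_k=I_n-A_k(A_k^TA_k)^{-1}A_k^T$$

is the orthogonal projector onto $\ker A_k^T$. A matrix with no columns counts as having full column rank, with $P_k=I_n$. Equation (2.2) leaves $P_k\tilde s^k$ free. This freedom matters only in Section 4.

## 3. Global convergence of the algorithm

From now on we also assume the following.

**H 3.1.** There are constants $0<a\le b$ with $a\|d\|^2\le d^TH_kd\le b\|d\|^2$ for all $k$ and all $d\in R^n$.

The optimality conditions of (2.1) give

$$H_kd^k+\sum_{j\in I}\lambda_j^k\nabla f_j(x^k)=0,\qquad\sum_{j\in I}\lambda_j^k=1,\qquad\lambda^k\ge0,\qquad\lambda_j^k=0\ \ (j\notin J_k).\tag{3.1}$$

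Put $\ell_j^k=f_j(x^k)+\nabla f_j(x^k)^Td^k$. Then $J_k$ is the set of indices maximizing $\ell_j^k$, and

$$f(x^k)+z_k=\max_{j\in I}\ell_j^k=\sum_{j\in I}\lambda_j^k\ell_j^k\le f(x^k)-\delta_k.\tag{3.2}$$

If $d^k=0$, then $z_k=0$ and $J_k=I(x^k)$, so the algorithm stops at a K–T point. Otherwise $\delta_k>0$, and the next lemma with $K=\{k\}$ shows that Step 2 is well defined.

**Lemma 3.1.** *Let $K$ be a set of indices on which $x^k$ is bounded and $\delta_k\ge\eta>0$. Then there is $\bar t\in(0,1]$ such that (2.3) holds for all $k\in K$ and $t\in(0,\bar t\,]$.*

**Proof.** By (3.1), H 3.1 and Step 1.4, $d^k$ and $\tilde d^k$ are bounded on $K$. The gradients are uniformly continuous on bounded sets. Hence, by (3.2), as $t\downarrow0$,

$$f_j(x^k+td^k+t^2\tilde d^k)=(1-t)f_j(x^k)+t\ell_j^k+o(t)\le f(x^k)-t\delta_k+o(t),$$

uniformly in $j\in I$ and $k\in K$. Choose $\bar t$ so that the remainder is at most $(1-\alpha)\eta t$ for $t\le\bar t$. ∎

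**Theorem 3.2.** *Under H 2.1 and H 3.1, Algorithm A stops at a K–T point, or it generates an infinite sequence whose accumulation points are all K–T points. Moreover, if $x^k\to\bar x$ along an infinite set $K$, then along $K$ we have $d^k\to0$, eventually $J_k\subseteq I(\bar x)$, and every accumulation point of $\lambda^k$ is a multiplier for $\bar x$.*

**Proof.** The finite case was treated above. In the infinite case, $f(x^k)$ decreases to $f(\bar x)$, so $t_k\delta_k\to0$ by (2.3). If $\delta_k\ge\eta>0$ on an infinite subset of $K$, then Lemma 3.1 gives $t_k\delta_k\ge\bar t\eta/2$ there, a contradiction. Thus $\delta_k\to0$, and so $d^k\to0$, along $K$.

It follows that $\ell_j^k\to f_j(\bar x)$, and hence $J_k\subseteq I(\bar x)$ for large $k\in K$. The vectors $\lambda^k$ are bounded, and taking limits in (3.1) gives (1.2) at $\bar x$ for each of their accumulation points along $K$. ∎

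## 4. The rate of convergence

Four further assumptions are made in this section.

**H 4.1.** Each $f_j$ is twice continuously differentiable. The sequence $\{x^k\}$ is infinite and has an accumulation point $x^*$ at which the vectors $\binom{\nabla f_j(x^*)}{-1}$, $j\in I_*:=I(x^*)$, are linearly independent.

By Theorem 3.2, $x^*$ has a multiplier $u^*$, and linear independence makes it unique. Define

$$L=\sum_{j\in I_*}u_j^*f_j,\qquad W=\nabla^2L(x^*),\qquad Y=\{v\mid\nabla f_i(x^*)^Tv=\nabla f_j(x^*)^Tv\ \text{ for all } i,j\in I_*\}.$$

Then

$$L\le f,\qquad L(x^*)=f(x^*),\qquad\nabla L(x^*)=0.\tag{4.1}$$

**H 4.2.** $u_j^*>0$ for $j\in I_*$, and $v^TWv>0$ for $0\ne v\in Y$.

**Lemma 4.1.** *Along any subsequence with $x^k\to x^*$, we have $\lambda^k\to u^*$. For large $k$ in this subsequence, $j_k\in J_k=I_*$ and $A_k$ has full column rank.*

**Proof.** Theorem 3.2 and uniqueness give $\lambda^k\to u^*$ and, eventually, $J_k\subseteq I_*$. For $j\in I_*$ we eventually have $\lambda_j^k>0$, so $J_k=I_*$. By continuity, $j_k\in I(x^k)\subseteq I_*$ for large $k$. The vectors in H 4.1 remain independent near $x^*$. Subtracting the one with index $j_k$ from the others shows that the columns of $A_k$ are independent. ∎

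The last two assumptions are required only along subsequences with $x^k\to x^*$, where $P_k$ is eventually defined.

**H 4.3.** $\big\|P_k\big(H_k-\sum_{j\in I_*}\lambda_j^k\nabla^2f_j(x^k)\big)d^k\big\|=o(\|d^k\|)$.

**H 4.4.** The solution chosen in Step 1.3 satisfies $\|P_k\tilde s^k\|=o(\|d^k\|)$.

The assumptions up to H 4.3 follow from those stated in [1]. (In the definition of $Y$ there, one argument $x^*$ is misprinted as $x^k$.) H 4.4 specifies how (2.2) is solved. It is automatic for the least-norm solution, which has $P_k\tilde s^k=0$. Remark 4.6 shows that it covers the choice implicit in [1] and cannot be omitted.

Put $r_k=\|x^k-x^*\|+\|d^k\|>0$. Call a subsequence *regular* if along it $x^k\to x^*$, $J_k=I_*$, the index $j_k\in I_*$ is constant, and the limits

$$v=\lim\frac{x^k-x^*}{r_k},\qquad p=\lim\frac{d^k}{r_k},\qquad H=\lim H_k$$

exist. By Lemma 4.1 and compactness, every subsequence tending to $x^*$ contains a regular one.

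In the next three lemmas, $k$ runs through a fixed regular subsequence. Then $r_k\to0$ by Theorem 3.2, and $\|v\|+\|p\|=1$. The map $c=c_k$ does not depend on $k$, and $c(x^*)=0$. The matrices $A_k$ tend to $A=\nabla c(x^*)$, which has full column rank by H 4.1. Hence $P_k\to P$, the orthogonal projector onto $\ker A^T=Y$.

**Lemma 4.2.** *We have $p=-v\ne0$ and $PHv=PWv$.*

**Proof.** The numbers $\ell_j^k$, $j\in I_*$, are equal, so

$$c(x^k)+A_k^Td^k=0.\tag{4.2}$$

By (3.1), $H_kd^k+\nabla L(x^k)=\sum_{j\in I_*}(u_j^*-\lambda_j^k)\nabla f_j(x^k)$. The coefficients sum to zero, so this vector lies in the range of $A_k$. Therefore

$$P_k\big(H_kd^k+\nabla L(x^k)\big)=0.\tag{4.3}$$

Divide (4.2), (4.3) and H 4.3 by $r_k$ and pass to the limit. Since $c(x^*)=0$, $\nabla L(x^*)=0$ and $\lambda^k\to u^*$, we obtain

$$A^T(v+p)=0,\qquad P(Hp+Wv)=0,\qquad P(H-W)p=0.$$

By the first equation, $w=v+p$ lies in $Y$. By the other two, $PWw=0$. Hence $w^TWw=w^TPWw=0$, and H 4.2 gives $w=0$. Thus $p=-v$ and $\|v\|=\frac12$, and the third equation becomes $PHv=PWv$. ∎

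**Lemma 4.3.** *The trial point $y^k=x^k+d^k+\tilde d^k$ satisfies*

$$\|y^k-x^*\|=o(r_k),\qquad f(y^k)=f(x^*)+o(r_k^2).$$

**Proof.** By (4.2), $c(x^k+d^k)=O(\|d^k\|^2)$. So the right side of (2.2) is $O(\|d^k\|^2)$, and H 4.4 gives

$$\tilde s^k=P_k\tilde s^k+A_k(A_k^TA_k)^{-1}A_k^T\tilde s^k=o(\|d^k\|).$$

Hence $\tilde d^k=\tilde s^k$ for large $k$, and $(y^k-x^*)/r_k\to v+p=0$.

The segment from $x^k+d^k$ to $y^k$ has length $o(r_k)$, and $\nabla c=A_k+O(r_k)$ on it. By (2.2) and $\tau>2$,

$$c(y^k)=c(x^k+d^k)+A_k^T\tilde d^k+o(r_k^2)=-\|d^k\|^\tau e+o(r_k^2)=o(r_k^2).$$

Thus the numbers $f_j(y^k)$, $j\in I_*$, differ from each other by $o(r_k^2)$. For large $k$ their maximum is $f(y^k)$, because $y^k\to x^*$, and $L(y^k)$ is a convex combination of them. So $f(y^k)=L(y^k)+o(r_k^2)$. Finally, (4.1) gives $L(y^k)-f(x^*)=O(\|y^k-x^*\|^2)=o(r_k^2)$. ∎

**Lemma 4.4.** *For all large $k$ in the subsequence, $t_k=1$.*

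**Proof.** Otherwise $f(x^k)<f(y^k)+\alpha\delta_k$ for infinitely many $k$. For these $k$, Lemmas 4.2 and 4.3 give

$$f(x^k)-f(x^*)\le\big(\alpha\,v^THv+o(1)\big)r_k^2.\tag{4.4}$$

For $j\in I_*$, the left side is at least $f_j(x^k)-f_j(x^*)$. Dividing by $r_k$ and taking limits yields $\nabla f_j(x^*)^Tv\le0$. The sum of these numbers with the positive weights $u_j^*$ is $\nabla L(x^*)^Tv=0$, so they all vanish. Hence $v\in Y$, and Lemma 4.2 and H 4.2 give $v^THv=v^TWv>0$.

By (4.1), the left side of (4.4) is also at least

$$L(x^k)-L(x^*)=\big(\tfrac12v^TWv+o(1)\big)r_k^2.$$

It follows that $\alpha\ge\frac12$, contrary to Step 0. ∎

**Theorem 4.5.** *Under H 3.1 and H 4.1–H 4.4, the whole sequence generated by Algorithm A converges to $x^*$, $t_k=1$ for all large $k$, and*

$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).$$

**Proof.** Fix $\varepsilon\in(0,1)$. We claim that there is an integer $N\ge1$ such that, whenever $k\ge N$ and $\|x^k-x^*\|\le1/N$,

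$$t_k=1\qquad\text{and}\qquad\|x^{k+1}-x^*\|\le\varepsilon\|x^k-x^*\|.\tag{4.5}$$

If not, (4.5) fails at every index of some subsequence tending to $x^*$, which we may take to be regular. Along it, Lemma 4.4 gives $t_k=1$ and $x^{k+1}=y^k$ for large $k$. Then $\|x^{k+1}-x^*\|/r_k\to0$ by Lemma 4.3, whereas $\|x^k-x^*\|/r_k\to\|v\|>0$. So (4.5) eventually holds, a contradiction.

Since $x^*$ is an accumulation point, some $k\ge N$ has $\|x^k-x^*\|\le1/N$. By induction, (4.5) holds from this index on. Hence $x^k\to x^*$ with unit steps. As $\varepsilon$ was arbitrary, the rate is superlinear. ∎

**Remark 4.6.** No particular solution of (2.2) is specified in [1]. The proof of Lemma 4.3 there bounds the solution by a constant times the norm of the right side. Every choice with such a bound satisfies H 4.4, because that right side is $O(\|d^k\|^2)$ by (4.2). Theorem 4.5 therefore contains Theorem 4.6 of [1] for all these choices.

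For an unrestricted choice the statement is false. Take $n=m=2$ and

$$f_{1,2}(x)=\tfrac12\|x\|^2\pm x_2,\qquad H_k=I_2,\qquad\alpha=\tfrac14,\qquad\tau=\tfrac52,\qquad0<\|x^0\|\le\tfrac1{16}.$$

Suppose that $0<\|x^k\|\le\frac1{16}$. Then $d^k=-x^k$, $\lambda^k=(\frac12,\frac12)$ and $J_k=\{1,2\}$. Equation (2.2) fixes only $s_2$, with $|s_2|=\frac12\|x^k\|^{5/2}\le\frac18\|x^k\|^2$. Choose $s_1$ so that $\|\tilde s^k\|=\frac12\|x^k\|$. The trial point is then $\tilde s^k$, and

$$f(\tilde s^k)=\tfrac18\|x^k\|^2+|s_2|\le\tfrac14\|x^k\|^2\le f(x^k)-\alpha\delta_k.$$

Thus $t_k=1$ and $\|x^{k+1}\|=\frac12\|x^k\|$ for every $k$. All the hypotheses listed in [1] hold, with $x^*=0$ and $W=I_2$, but the convergence is only linear.
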